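\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.05in]{geometry}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\def\R{\mathbb R}
\def\N{\mathbb N}
\def\B{\mathbb B}
\def\O{\Omega}
\def\ve{\varepsilon}
\def\la{\langle}
\def\ra{\rangle}
\def\dist{\operatorname{dist}}
\def\dom{\operatorname{dom}}
\def\Fsd{F_{\sigma\delta}}
\def\Fsds{F_{\sigma\delta\sigma}}
\def\bY{\mathbf Y}
\def\bZ{\mathbf Z}
\def\pf{\noindent{\bf Proof.} }
\def\h{\hfill$\square$\medskip}

\begin{document}
\begin{center}
{\bf A BOREL THRESHOLD FOR COMPLETENESS IN CONVEX CALCULUS\\ ON PRODUCTS OF NORMED SPACES}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\small\noindent{\bf Abstract.} We study how far completeness can be relaxed in the intersection rule for closed convex sets under the Attouch--Br\'ezis condition. If a normed space $Y$ is an $\Fsd$ set in its completion, the rule holds in $Y\times Y$ only when $Y$ is complete. If the completion also contains $c_0$, the same is true of the rule in $Y$ itself. Both statements fail one Borel class higher: every infinite-dimensional separable Banach space has an explicit proper dense $\Fsds$ subspace all of whose finite powers obey the rule. When one of the two sets is required to be complete, the answer depends on the geometry of the norm. That version of the rule holds in a proper dense $F_\sigma$ subspace of $\ell_p$, $1\le p<\infty$, but in no proper dense $\Fsd$ subspace of $c_0$.}

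\section{Introduction}

Mordukhovich, Nam, Rector and Tran \cite{mnrt} derived the conjugate, subdifferential and coderivative calculi of convex analysis from one geometric statement, the {\em intersection rule}
\begin{equation}\label{ir}
\sigma_{\O_1\cap\O_2}(x^*)=\min\big\{\sigma_{\O_1}(x_1^*)+\sigma_{\O_2}(x_2^*)\;\big|\;x_1^*+x_2^*=x^*\big\}\quad\mbox{for all }x^*,
\end{equation}
applied to graphs and epigraphs in finite products of the given spaces. In \cite[Theorem~3.6(iii)]{mnrt}, which goes back to Attouch and Br\'ezis \cite{ab}, the rule is proved for closed convex subsets of a {\em Banach} space such that
\begin{equation}\label{ab}
\R^+(\O_1-\O_2)\ \mbox{ is a closed subspace}.
\end{equation}
Let us call a normed space an {\em AB space} if \eqref{ir} holds for all pairs of its closed convex subsets that satisfy \eqref{ab}.

Completeness enters \cite{mnrt} unevenly. The conjugate formulas for compositions and optimal value functions (Theorems~4.3(ii) and 5.1(ii) there) are stated for two Banach spaces $X$ and $Y$. Their subdifferential companions (Theorems~6.2(ii) and 7.2(ii)) mention only the completeness of $X$, although the proofs use that of $Y$ too. This raises the question of which incomplete spaces $Y$ are admissible.

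We measure the incompleteness of $Y$ by its Borel class in the completion $\widehat Y$. Many familiar incomplete spaces are of class $\Fsd$, for instance those of countable dimension, $C^1[0,1]$ with the supremum norm, and $C[0,1]$ with the $L_2$ norm. Our goal is to prove the following results.

\begin{itemize}
\item[(A)] Let $Y$ be incomplete and of class $\Fsd$. Then $X\times Y$ is not an AB space for any infinite-dimensional normed space $X$. If $\widehat Y$ contains $c_0$, then $Y$ itself is not an AB space. In both cases the rule fails with $\O_2$ a line.
\item[(B)] Every infinite-dimensional separable Banach space has a proper dense $\Fsds$ subspace $Y$ such that $X\times Y^n$ is an AB space for every Banach space $X$ and every $n$.
\item[(C)] For $1\le p<\infty$ there is a proper dense $F_\sigma$ subspace of $\ell_p$ in which \eqref{ab} implies \eqref{ir} for convex sets with $\O_1$ closed and $\O_2$ complete.
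\end{itemize}
Thus, on the scale $F_\sigma,\Fsd,\Fsds,\dots$, the calculus on finite products forces completeness exactly up to the class $\Fsd$. By (C), the hypothesis on $c_0$ is needed for the counterexamples with a line in (A).

The closest positive results are Ursescu's theorem \cite{ur} and the duality theorems in Z\u{a}linescu \cite[Sections~2.7--2.8]{z}. These assume that the subspace in \eqref{ab} is barrelled and keep completeness-type assumptions on the remaining data. Other developments of the geometric approach avoid completeness through interiority and boundedness \cite{mn}, pass to a purely algebraic setting \cite{cmnc}, or retain the Banach assumption for \eqref{ab}; see \cite[Theorem~5.1]{nsty}. Incomplete spaces all of whose closed subspaces are barrelled have long been known, for example dense hyperplanes and the space of Kli\'s \cite{kl}, but these are not Borel. See also \cite{bs} for barrelled subspaces of small dimension and \cite{vm} for an incomplete space with few operators. We know of no earlier converse like (A), and of no Borel examples like (B) or (C).

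Section~2 lists the results that we quote, and Section~3 links the calculus to barrelledness. The two parts of (A) are proved in Sections~4 and 5. Sections~6 and 7 contain the constructions for (B) and (C).

All spaces are real. As in \cite{mnrt}, $\sigma_\O$ is the support function, $N(\bar x;\O)$ the normal cone, $\B$ the closed unit ball, and $\R^+(\O):=\{tv\,|\,t>0,\ v\in\O\}$. Operators are linear and continuous. Theorem numbers in \cite{mnrt} refer to the arXiv version.

\section{Definitions and Preliminaries}

A normed space $L$ is {\em barrelled} if every pointwise bounded sequence in $L^*$ is norm bounded. It is {\em hereditarily barrelled} if all its closed subspaces are barrelled. We use the following form of the Robinson--Ursescu theorem \cite{ur}.

\begin{Theorem}{\bf(openness of convex multifunctions).}\label{urs}
Let $X$ be a Banach space and $L$ a barrelled normed space. Let $F\colon X\rightrightarrows L$ have a closed convex graph, with $\R^+(F(X))=L$ and $0\in F(\bar x)$. Then $F(\bar x+\B)$ is a neighborhood of the origin in $L$.
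\end{Theorem}

A {\em block subspace} of a sequence space is the linear span of an infinite sequence of nonzero vectors with successive finite supports. A subset of the unit sphere is {\em asymptotic} if it is at distance zero from every infinite-dimensional subspace. In $\ell_p$ it suffices to test this on block subspaces. The next two theorems are due to Gowers \cite{g} and to Odell and Schlumprecht \cite[Section~3]{os}, respectively.

\begin{Theorem}{\bf(oscillation stability of $c_0$).}\label{gow}
For every Lipschitz function on the unit sphere of $c_0$ and every $\ve>0$ there is a block subspace on whose unit sphere the function varies by at most $\ve$.
\end{Theorem}

\begin{Theorem}{\bf(distortion of $\ell_2$).}\label{dis}
For every $\ve>0$ there are asymptotic sets $C_1,C_2,\dots$ in $\ell_2$ such that $\sum_n|u_nv_n|\le\ve$ whenever $u\in C_i$, $v\in C_j$ and $i\ne j$.
\end{Theorem}

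\section{Convex Calculus and Barrelled Subspaces}The next proposition identifies the assumption on a normed space $Y$ that is needed in \cite[Theorem~6.2(ii)]{mnrt}. Its sufficiency part is essentially contained in \cite[Section~2.7]{z}.

\begin{Proposition}{\bf(calculus with completeness on one side).}\label{hb}
The following properties of a normed space $Y$ are equivalent.

{\bf(i)} $Y$ is hereditarily barrelled.

{\bf(ii)} Condition \eqref{ab} implies \eqref{ir} for all convex sets $\O_1,\O_2\subset Y$ with $\O_1$ closed and $\O_2$ complete.

{\bf(iii)} Condition \eqref{ab} implies $N(0;\O_1\cap\O_2)=N(0;\O_1)+N(0;\O_2)$ for every closed convex set $\O_1\ni0$ and every line $\O_2\ni0$.

{\bf(iv)} Let $X$ be any Banach space, $A\colon X\to Y$ an operator, and $g\colon Y\to(-\infty,\infty]$ a lower semicontinuous convex function such that $\R^+(\dom g-AX)$ is a closed subspace. Then $\partial(g\circ A)(\bar x)=A^*\partial g(A\bar x)$ for all $\bar x\in\dom(g\circ A)$.

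In particular, every AB space is hereditarily barrelled.
\end{Proposition}
\pf Assume (i). Let $X$ be Banach, let $\Phi\colon X\times Y\to(-\infty,\infty]$ be convex and lower semicontinuous, and put $\mu(y):=\inf_x\Phi(x,y)$. Suppose that $\mu(0)$ is finite and that $L:=\R^+(\dom\mu)$ is a closed subspace. Theorem~\ref{urs}, applied to $F(x,t):=\{y\in L\,|\,\Phi(x,y)\le t\}$, shows that $\mu$ is bounded above near the origin in $L$. Hence $\mu|_L$ has a continuous subgradient at $0$. Extending it to $y^*\in Y^*$, we get
\begin{equation}\label{mult}
\Phi(x,y)\ge\mu(0)+\la y^*,y\ra\quad\mbox{for all }x\in X,\ y\in Y.
\end{equation}

In (ii) the inequality ``$\le$'' is trivial, so fix $x^*$ with $\sigma_{\O_1\cap\O_2}(x^*)<\infty$. Take $X:=\widehat Y$, and let $\Phi(x,y):=-\la x^*,x\ra$ on the closed set $\{(x,y)\,|\,x\in\O_2,\ x+y\in\O_1\}$ and $\Phi:=\infty$ elsewhere. Then \eqref{mult} says that $\sigma_{\O_1}(y^*)+\sigma_{\O_2}(x^*-y^*)\le\sigma_{\O_1\cap\O_2}(x^*)$. This proves (ii), which implies (iii) because $N(0;\O)=\{\sigma_\O=0\}$.

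For the nontrivial inclusion in (iv), let $x^*\in\partial(g\circ A)(\bar x)$ and $\Phi(x,y):=g(Ax+y)-\la x^*,x\ra$. Putting $x=\bar x$ in \eqref{mult} gives $y^*\in\partial g(A\bar x)$, and putting $y=A(\bar x-x)$ gives $x^*=A^*y^*$.

Now let $L\subset Y$ be a closed subspace that is not barrelled. After passing to a subsequence and rescaling, we have $f_n\in L^*$ with $\|f_n\|\to\infty$ and $\sum_nf_n(y)^2<\infty$ for all $y\in L$. There is $c\in\ell_2$ for which $\psi:=\sum_nc_nf_n$ is discontinuous. Otherwise the closed graph theorem would make the map $c\mapsto\sum_n c_nf_n$ bounded from $\ell_2$ to $L^*$. Define a lower semicontinuous convex function by
\begin{equation}\label{g}
g(y):=\sum_n\big(c_n+f_n(y)\big)^2\ \mbox{ for }y\in L,\qquad g(y):=\infty\ \mbox{ for }y\notin L.
\end{equation}
It is quadratic along every line in $L$, with derivative $2\psi$ at the origin. Hence $\partial g(0)=\emptyset$, and (iv) fails for $A=0$.

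Finally, choose $e\in L$ with $\psi(e)<0$ and $g(e)<g(0)$. Put $\O_1:=\{g\le g(0)\}$ and $\O_2:=\R e$. Then $\R^+(\O_1-\O_2)=L$. Every element of $N(0;\O_1)$ is nonpositive on $\{\psi<0\}$, which is dense in $L$, and so it vanishes on $L$. Thus all elements of $N(0;\O_1)+N(0;\O_2)$ vanish at $e$. Since $\O_1\cap\O_2\subset[0,\infty)e$, property (iii) fails. \h

\section{Necessity of Completeness in Product Spaces}

The class $\Fsd$ enters through the following lemma. Its first half is analogous to the separation of $\Fsd$ filters from their dual ideals (cf.\ \cite{so}), and its second half is a Vaught transform \cite{ke}.

\begin{Lemma}{\bf(invariant $F_\sigma$ hulls).}\label{hull}
Let $Y$ be a proper $\Fsd$ linear subspace of a Banach space $Z$. Let $D\subset Y$ be a subspace of countable dimension that is dense in $Z$. Then there are $z\in Z$ and closed sets $F_1\subset F_2\subset\dots$ that cover $Y$ and are disjoint from
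\[
\Delta:=\{u+tz\;|\;u\in D,\ t\ne0\}.
\]
\end{Lemma}
\pf Call a set {\em small} if it lies in a meager $F_\sigma$ set $S$ with $S+D=S$. Small sets form a translation-invariant $\sigma$-ideal that does not contain $Z$, and $A+D$ is small whenever $A$ is. If $F$ is closed, then $F+D$ is $F_\sigma$ because $D$ is $\sigma$-compact. If, moreover, $F$ is not small, then $F+D$ has interior points, so $F+D=Z$ by the density of $D$.

Suppose that $Y$ is not small. Let $Y'$ be a coset of $Y$ and $F$ a closed set that is not small. From $F+D=Z$ and $D\subset Y$ we get $Y'\subset(F\cap Y')+D$, so $F\cap Y'$ is not small. Hence, for every $F_\sigma$ set $S\supset Y'$, the set $F\cap S$ has closed nonsmall subsets of arbitrarily small diameter. Here we use the separability of $Z$.

Write each of two distinct cosets of $Y$ as a countable intersection of $F_\sigma$ sets, and list all these sets as $S_1,S_2,\dots$ Starting from $Z$, we obtain a decreasing sequence of closed nonsmall sets with diameters tending to zero, the $j$th of which lies in $S_j$. Their common point belongs to both cosets, a contradiction.

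Thus $Y\subset S_0=\bigcup_mG_m$, where $S_0+D=S_0$ and each $G_m$ is closed and nowhere dense. Put
\[
S:=\big\{x\;\big|\;\{t\in\R\,|\,tx\in S_0\}\mbox{ is nonmeager}\big\}=\bigcup_{m,J}\{x\;|\;Jx\subset G_m\},
\]
where $J$ runs over the nonempty open intervals with rational endpoints. The first description shows that $Y\subset S$, that $S+D=S$, and that $tS=S$ for $t\ne0$. The second shows that $S$ is a meager $F_\sigma$ set. Take any $z\notin S$ and write $S$ as an increasing union of closed sets. \h

\begin{Theorem}{\bf(failure of the calculus in products).}\label{prod}
Let $Y$ be an incomplete normed space of class $\Fsd$, and let $X$ be an infinite-dimensional normed space. Then $X\times Y$ is not hereditarily barrelled.
\end{Theorem}
\pf Let $D\subset Y$ be a subspace of countable dimension containing a Cauchy sequence with no limit in $Y$. Replacing $Y$ by the closure of $D$ in $Y$, we may apply Lemma~\ref{hull} with $Z=\widehat Y$.

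Put $\delta_0:=1$. Given $y_1,\dots,y_{n-1}\in D$ and $\delta_{n-1}>0$, choose $\eta_n>0$ with $\eta_n\|z\|\le\delta_{n-1}/8$. The set
\[
H_n:=\Big\{\sum_{l<n}t_ly_l+t_n\eta_nz\;\Big|\;|t_l|\le1,\ \ 1/n\le|t_n|\le1\Big\}
\]
is a compact subset of $\Delta$. Choose a positive $\delta_n\le\min\{\delta_{n-1}/4,\dist(H_n,F_n)\}$, and then $y_n\in D$ with $\|y_n-\eta_nz\|\le\delta_n/2$. These choices give $\|y_n\|\le\delta_{n-1}/4$, whence
\begin{equation}\label{book}
\sum_l\|y_l\|\le\tfrac13,\qquad\|y_n-\eta_nz\|+\sum_{l>n}\|y_l\|<\delta_n.
\end{equation}
Therefore $\sum_lt_ly_l\notin F_n$ whenever $\sup_l|t_l|\le1$ and $|t_n|\ge1/n$. By homogeneity, every bounded sequence $(t_l)$ with $\sum_lt_ly_l\in Y$ satisfies $\sup_nn|t_n|<\infty$.

Take a normalized basic sequence $(e_n)$ in $X$. Let $X_0$ be its closed span and $e_n^*$ its coefficient functionals. Then $Tx:=\sum_n\la e_n^*,x\ra y_n$ defines an operator from $X_0$ to $Z$, and
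\[
L:=\{(x,Tx)\;|\;x\in X_0,\ Tx\in Y\}
\]
is a closed subspace of $X\times Y$. The functionals $f_n(x,y):=n\la e_n^*,x\ra$ are pointwise bounded on $L$, while $f_n(e_n,y_n)=n$. So $L$ is not barrelled. \h

Combining this with Proposition~\ref{hb} and the Attouch--Br\'ezis theorem gives the first converse.

\begin{Corollary}{\bf(characterization of completeness).}\label{char}
A normed space $Y$ of class $\Fsd$ is complete if and only if $Y\times Y$ is an AB space.
\end{Corollary}

Likewise, the subdifferential formula for optimal value functions in \cite[Theorem~7.2(ii)]{mnrt} fails for every infinite-dimensional Banach space $X$ and every incomplete $Y$ of class $\Fsd$. Take the function \eqref{g} on $L\subset X\times Y$ as the cost and $\{(0,0)\}$ as the graph of the constraint mapping. At the origin, the left-hand side of that formula is $X^*$ and the right-hand side is empty.

\section{Spaces Whose Completions Contain $c_0$}

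Here we dispense with the factor $X$. Throughout this section, $Y$ is incomplete and of class $\Fsd$, and $\widehat Y$ contains an isomorphic copy of $c_0$. A small perturbation of its basis gives vectors $e_n\in Y$ and a constant $C$ such that
\[
|v|\le\|v\|\le C|v|\quad\mbox{for all finite sums }v=\sum_nt_ne_n,\quad\mbox{where }|v|:=\max_n|t_n|.
\]
Choose $D$ as in the proof of Theorem~\ref{prod}, now containing all the $e_n$, and again replace $Y$ by the closure of $D$ in $Y$. Fix $z$, $\Delta$ and $F_l$ from Lemma~\ref{hull}.

Blocks and supports refer to $(e_n)$. For a block subspace $V$, let $V[N]$ consist of its vectors supported in $[N,\infty)$. Write $W\preceq V$ if $W[N]\subset V$ for some $N$. By a diagonal choice of blocks, every $\preceq$-decreasing sequence has a lower bound.

Let $U\subset Y$. Call $\rho>0$ a {\em free radius} for $U$ and $V$ if for every $h\in\Delta$ there are $N$ and $\delta>0$ such that
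\begin{equation}\label{free}
\dist(h+v,U)\ge\delta\quad\mbox{for all }v\in V[N]\mbox{ with }\rho\le|v|\le2\rho.
\end{equation}
Since the distance function is Lipschitz, $N$ and $\delta$ can then be chosen uniformly for $h$ in a compact subset of $\Delta$. We say that $U$ is {\em $V$-thin} if it has arbitrarily small free radii, and {\em $V$-negligible} if it is a countable union of $V$-thin sets. Both properties pass to subsets of $U$ and to every $W\preceq V$.

The next proof combines Theorem~\ref{gow} with the kernel argument familiar from Hurewicz-type dichotomies \cite{ke}.

\begin{Lemma}{\bf(covering by thin sets).}\label{thin}
The set $Y$ is $V$-negligible for some block subspace $V$.
\end{Lemma}
\pf As a Borel subset of a separable Banach space, $Y$ carries a Polish topology $\tau$ finer than the norm topology \cite[Theorem~13.1]{ke}. Let $O_1,O_2,\dots$ be a base of $\tau$. Choose $V_0\succeq V_1\succeq\dots$ so that $O_j$ is $V_j$-negligible whenever some block subspace below $V_{j-1}$ has this property. Let $V$ be a lower bound of this sequence.

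Remove from $Y$ all the $V$-negligible sets $O_j$, and denote the remaining $\tau$-closed set by $K$. Then $Y\setminus K$ is $V$-negligible, so it suffices to show that $K=\emptyset$. Assume the contrary.

If $O_j$ meets $K$, then $K\cap O_j$ is not $W$-thin for any $W\preceq V$. Otherwise $O_j$ would be $W$-negligible, hence $V_j$-negligible, hence removed. The $\tau$-closed sets
\[
\{(x_1,x_2,x_3)\in K^3\;|\;x_1+x_2+x_3\in F_l,\ \ x_1+x_2-x_3\in F_l\},\qquad l\in\N,
\]
cover $K^3$. By Baire's theorem there are $l$ and nonempty sets $U_i=K\cap O_{j_i}$ with
\begin{equation}\label{three}
U_1+U_2\pm U_3\subset F_l.
\end{equation}

For the norm $|\cdot|$, every block subspace is naturally isometric to the finitely supported part of $c_0$. Apply Theorem~\ref{gow} successively, with $\ve=1,1/2,\dots$, to the functions
\[
v\mapsto\dist(h+rv,U_i),\qquad i=1,2,3,
\]
where $r>0$ is rational and $h$ runs over a countable dense subset of $\widehat Y$. A lower bound $W\preceq V$ of the resulting subspaces has the property that the oscillation of each of these functions on $\{v\in W[N]\,|\,|v|=1\}$ tends to zero as $N\to\infty$. By approximation this holds for all $h\in\widehat Y$ and $r>0$.

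No $U_i$ is $W$-thin, so some $\rho>0$ is a free radius for none of them. For each $i$ we thus have $h_i\in\Delta$ and vectors $v_N\in W[N]$ with $\rho\le|v_N|\le2\rho$ and $\dist(h_i+v_N,U_i)\to0$. Let $r_i\in[\rho,2\rho]$ be a cluster value of $|v_N|$. The choice of $W$ gives
\begin{equation}\label{all}
\sup\big\{\dist(h_i+v,U_i)\;\big|\;v\in W[N],\ |v|=r_i\big\}\to0\quad\mbox{as }N\to\infty.
\end{equation}
We have $|r_1-r_2|\le r_3\le r_1+r_2$, and spheres in $W[N]$ are connected. Hence each $W[N]$ contains vectors $w_1,w_2,w_3$ with $|w_i|=r_i$ and $w_1+w_2+w_3=0$. Then
\[
h_1+h_2\pm h_3=(h_1+w_1)+(h_2+w_2)\pm(h_3\pm w_3).
\]
By \eqref{three} and \eqref{all}, both points $h_1+h_2\pm h_3$ lie in the closed set $F_l$, and so outside $\Delta$. Writing $h_i\in D+t_iz$ with $t_i\ne0$, we get $t_1+t_2\pm t_3=0$. This contradicts $t_3\ne0$. \h

\begin{Theorem}{\bf(failure of the calculus in the space itself).}\label{c0}
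Let $Y$ be an incomplete normed space of class $\Fsd$ whose completion contains an isomorphic copy of $c_0$. Then $Y$ is not hereditarily barrelled.
\end{Theorem}
\pf By Lemma~\ref{thin}, $Y=\bigcup_jU_j$ with $V$-thin sets $U_j$. For each $U_j$ choose a sequence of free radii tending to zero. List all the resulting pairs of a set and a radius as $(T_k,\rho_k)$, $k\in\N$.

We construct vectors $x_n=w_n+y_n\in D$ and numbers $\delta_n>0$, starting with $\delta_0:=1$. At stage $n$ choose $\eta_n>0$ with $\eta_n\|z\|\le\delta_{n-1}/8$, and $q_n\in\N$ with $2^{-q_n}\le\min_{k\le n}\rho_k$. Then select vectors $v_{n,0},\dots,v_{n,q_n}\in V$ with $|v_{n,i}|=1$ one at a time, each supported to the right of all such vectors selected before.

Once $v_{n,r-1}$ has been selected, where $1\le r\le q_n$, form the compact set
\[
H_{n,r}:=\Big\{\sum_{l<n}t_lx_l+t_n\Big(\eta_nz+\sum_{i<r}2^{-i}v_{n,i}\Big)\;\Big|\;|t_l|\le1,\ \ 2^{-q_n}\le|t_n|\le1\Big\}\subset\Delta.
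\]
Find $N_{n,r}$ and $\delta_{n,r}$ for which \eqref{free} holds with all $h\in H_{n,r}$ and all $(U,\rho)=(T_k,\rho_k)$, $k\le n$. Require every vector $v_{l,i}$ selected afterwards to lie in $V[N_{n,r}]$. To finish the stage, put
\[
w_n:=\sum_{i=0}^{q_n}2^{-i}v_{n,i},\qquad\delta_n:=\min\{\delta_{n-1}/4,\delta_{n,1},\dots,\delta_{n,q_n}\},
\]
and pick $y_n\in D$ with $\|y_n-\eta_nz\|\le\delta_n/2$. The estimates \eqref{book} hold again. In particular, $(x_n)$ is equivalent to the usual basis of $c_0$.

Let $x=\sum_lt_lx_l\in T_k$, where $t\in c_0$ and $\sup_l|t_l|\le1$. We claim that
\begin{equation}\label{tail}
|t_n|\le2\rho_k\quad\mbox{for all }n\ge k.
\end{equation}
Otherwise let $n\ge k$ be the last index with $|t_n|>2\rho_k$. Choose $r$ with $\rho_k<2^{-r}|t_n|\le2\rho_k$, so that $1\le r\le q_n$. Let $h\in H_{n,r}$ correspond to $t_1,\dots,t_n$, and put
\[
v:=t_n\sum_{i=r}^{q_n}2^{-i}v_{n,i}+\sum_{l>n}t_lw_l.
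\]
Truncating the last series gives vectors of $V[N_{n,r}]$ with $|\cdot|$-norm in $[\rho_k,2\rho_k]$. Hence $\dist(h+v,T_k)\ge\delta_n$. On the other hand, $\|x-h-v\|<\delta_n$ by \eqref{book}. This contradiction proves \eqref{tail}.

By \eqref{tail} there are indices $n_j$ such that $|t_{n_j}|\le1/j$ whenever $t\in c_0$, $\sup_l|t_l|\le1$ and $\sum_lt_lx_l\in U_1\cup\dots\cup U_j$. Let $L$ be the closed span of $(x_n)$ in $Y$. By homogeneity, the functionals $f_j(\sum_lt_lx_l):=jt_{n_j}$ are pointwise bounded on $L$. Since $f_j(x_{n_j})=j$, the space $L$ is not barrelled. \h

Together with Proposition~\ref{hb}, Theorems~\ref{prod} and \ref{c0} prove (A). Every infinite-dimensional closed subspace of $c_0$ contains a copy of $c_0$. Hence an $\Fsd$ linear subspace of $c_0$ is an AB space if and only if it is closed.

\section{Full Calculus in Incomplete Borel Spaces}

We now show that $\Fsd$ cannot be replaced by $\Fsds$ in Theorem~\ref{prod}, Corollary~\ref{char} or Theorem~\ref{c0}. The example is an approximate version of the linear hull of the rational points of $\ell_2$, which was studied by Banakh \cite{ba}. The coordinates are replaced by functionals that are eventually in general position on every finite-dimensional subspace.

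Let $Z$ be an infinite-dimensional separable Banach space, and let $e_1^*,e_2^*,\dots$ be functionals of norm at most one that separate its points. For $k\ge2$ and $j,d\in\N$ put
\[
\ell(j,m):=2^j3^m,\qquad\phi_{k,j}:=\sum_{m=1}^\infty2^{-k^{\ell(j,m)}}e_m^*,\qquad\Phi_{k,d}\,z:=\big(\la\phi_{k,j},z\ra\big)_{j\le d},\qquad q_k:=2^{(2k)!}.
\]
Note that $\|\phi_{k,j}\|\le1$. Equip $\R^d$ with the maximum norm. Let $\Sigma_{r,d,k}$ be the union of the subspaces of $\R^d$ spanned by $r$ integer vectors of norm at most $q_k^2$. Define
\begin{equation}\label{Y}
Y:=\bigcup_{r\ge1}\ \bigcap_{d\ge1}\ \bigcup_{K\ge2}\ \bigcap_{k\ge K}\big\{z\in Z\;\big|\;\dist(\Phi_{k,d}\,z,\Sigma_{r,d,k})\le rq_k^{-k}\big\}.
\end{equation}
This is an $\Fsds$ set. It is a linear subspace because the sets $\Sigma_{r,d,k}$ increase with $r$, are stable under scalar multiplication, and satisfy $\Sigma_{r,d,k}+\Sigma_{r',d,k}\subset\Sigma_{r+r',d,k}$.

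Call operators $T_1,\dots,T_s$ from a Banach space $W$ to $Z$ {\em independent} if no nontrivial linear combination of them has finite rank.

\begin{Lemma}{\bf(quantitative surjectivity).}\label{sur}
Let $T_1,\dots,T_s\colon W\to Z$ be independent, and let $d\in\N$. For all large $k$, the image of $q_k^{1/2}\B$ under the map $w\mapsto(\Phi_{k,d}T_iw)_{i\le s}$ contains $[-1,1]^{sd}$.
\end{Lemma}
\pf We first recall the argument for Amitsur's lemma on locally dependent operators \cite{am}. Let $G\subset W^*$ be a finite-dimensional subspace, and let $\mathcal S$ be the span of the maps $Z^*\to W^*/G$ induced by the $T_i^*$. Choose $\psi\in Z^*$ with $\dim\mathcal S\psi$ maximal, and let $S_1\psi,\dots,S_r\psi$ be a basis of $\mathcal S\psi$. Suppose that $S\in\mathcal S$ and $S\psi=0$. For $\psi'\in Z^*$ and $t\ne0$, the $r+1$ vectors $S_i(\psi+t\psi')$ and $S\psi'$ lie in $\mathcal S(\psi+t\psi')$, so they are linearly dependent. Letting $t\to0$ gives $S\psi'\in\mathcal S\psi$. Thus $S$ has finite rank and must be the trivial combination. We conclude that $T_1^*\psi,\dots,T_s^*\psi$ are linearly independent modulo $G$.

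Using this $d$ times, we find $\psi_1,\dots,\psi_d$ for which the $sd$ functionals $T_i^*\psi_j$ are linearly independent. Hence there are $w_1,\dots,w_{sd}\in W$ such that
\[
P(\psi_1,\dots,\psi_d):=\det\big[\la\psi_j,T_iw_a\ra\big]_{(i,j),a}
\]
does not vanish identically. It is a polynomial in the restrictions of the $\psi_j$ to the finite-dimensional space $E:=\operatorname{span}\{T_iw_a\}$.

The restrictions of finitely many $e_m^*$ span $E^*$, and $\ell$ is injective. So, for some $\nu$, the substitution
\[
\psi_j=\sum_{m:\ \ell(j,m)\le\nu}\tau_{\ell(j,m)}e_m^*
\]
turns $P$ into a nonzero polynomial $p(\tau_1,\dots,\tau_\nu)$. At $\tau_l=2^{-k^l}$ the monomial $\tau^\alpha$ equals $2^{-\sum_l\alpha_lk^l}$. Therefore one monomial of $p$ dominates all the others as $k\to\infty$, and $|p|\ge2^{-ck^\nu}$ for some $c$ and all large $k$.

The omitted terms of $\phi_{k,j}$ have total norm $O(2^{-k^{\nu+1}})$. Hence $|P(\phi_{k,1},\dots,\phi_{k,d})|\ge2^{-ck^\nu-1}$ for large $k$. By Cramer's rule, every point of the cube has a preimage in $\operatorname{span}\{w_a\}$ of norm $O(2^{ck^\nu})=o(q_k^{1/2})$. \h

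\begin{Lemma}{\bf(simultaneous equations modulo $Y$).}\label{star}
{\bf(i)} If $T_1,\dots,T_s\colon W\to Z$ are independent and $z_1,\dots,z_s\in Z$, then the set $\{w\,|\,T_iw\in z_i+Y\mbox{ for all }i\}$ is dense in $W$.

{\bf(ii)} The subspace $Y$ is dense and of infinite codimension in $Z$.
\end{Lemma}
\pf {\bf(i)} Choose $d_k\to\infty$ so slowly that the conclusion of Lemma~\ref{sur} holds with $d=d_k$ for all large $k$. Start with a large $K$ and an arbitrary $w_K\in W$. For $k>K$, round off successively to find $w_k$ with
\[
\|w_k-w_{k-1}\|\le q_k^{-1/2},\qquad q_k\Phi_{k,d_k}(T_iw_k-z_i)\in\mathbb Z^{d_k}\quad(i\le s).
\]
The limit $w$ satisfies $\|w-w_k\|\le2q_{k+1}^{-1/2}=o(q_k^{-k})$, and the displayed integer vectors have norm $O(q_k)$. Thus each $T_iw-z_i$ satisfies the condition in \eqref{Y} with $r=1$. By taking $K$ large we make $w$ as close to the starting point as we wish.

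{\bf(ii)} Density follows from (i) for the identity operator. Let $E\subset Z$ be a finite-dimensional subspace. Then $Y+E$ is covered by the countably many closed sets
\[
\big\{z\;\big|\;\dist(\Phi_{k,d}\,z,\ \Sigma_{r,d,k}+\Phi_{k,d}E)\le rq_k^{-k}\mbox{ for all }k\ge K\big\},\qquad d:=r+\dim E+1.
\]
Suppose that one of them contains a ball. By Lemma~\ref{sur}, for large $k$ the image of this ball under $\Phi_{k,d}$ contains a cube of side $1/q_k$. That cube is covered by the $rq_k^{-k}$-neighborhoods of at most $(3q_k^2)^{rd}$ hyperplanes. Comparing volumes gives $q_k^{-d}=O(q_k^{2rd-k})$, which is false. By Baire's theorem, $Y+E\ne Z$. \h

Fix a Banach space $X$ and $n\in\N$, and put $\bZ:=X\times Z^n$ and $\bY:=X\times Y^n$. For $\lambda\in\R^n$ define $\pi_\lambda(x,z_1,\dots,z_n):=\sum_i\lambda_iz_i$. With a nonempty set $C\subset\bZ$ we associate the linear space
\[
\Lambda(C):=\{\lambda\in\R^n\;|\;\pi_\lambda(C)\mbox{ spans a finite-dimensional subspace}\}.
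\]

\begin{Lemma}{\bf(density in closed convex sets).}\label{den}
Let $C\subset\bZ$ be nonempty, closed and convex. Then $C\cap\bY$ is dense in $C$ if and only if $\pi_\lambda(C)\subset Y$ for all $\lambda\in\Lambda(C)$.
\end{Lemma}
\pf Necessity holds because finite-dimensional subspaces are closed.

For sufficiency, fix $a_0\in C$ and $\ve>0$. Among the sequences $(a_l)_{l\ge1}$ in $C$, take one for which $\Lambda(\{a_l\})$ has the least dimension. Then $\Lambda(\{a_l\})=\Lambda(C)$. Choose $\ve_l>0$ with $\sum_l\ve_l\le1$ and $\sum_l\ve_l\|a_l-a_0\|\le\ve$, and define $A\colon\ell_\infty\to\bZ$ by $Aw:=\sum_l\ve_lw_l(a_l-a_0)$.

Let $\lambda^1,\dots,\lambda^s$ be a basis of a complement of $\Lambda(C)$. The operators $\pi_{\lambda^i}A$ are independent, and $[0,1]^{\N}$ has interior points in $\ell_\infty$. By Lemma~\ref{star}(i) there is $w\in[0,1]^{\N}$ such that $a:=a_0+Aw$ satisfies $\pi_{\lambda^i}a\in Y$ for all $i$. We have $a\in C$ and $\|a-a_0\|\le\ve$. By assumption $\pi_\lambda a\in Y$ for $\lambda\in\Lambda(C)$ as well, so $a\in\bY$. \h

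\begin{Theorem}{\bf(incomplete AB spaces of class $\Fsds$).}\label{ex}
The subspace $Y$ in \eqref{Y} is proper and dense in $Z$, and $X\times Y^n$ is an AB space for every Banach space $X$ and every $n\in\N$.
\end{Theorem}
\pf The first assertion is in Lemma~\ref{star}(ii). Let $\O_1,\O_2\subset\bY$ be closed convex sets such that $L:=\R^+(\O_1-\O_2)$ is a closed subspace of $\bY$. After a translation, $0\in\O_1\cap\O_2$ and hence $\O_1,\O_2\subset L$. Let $C_1,C_2,M$ be the closures of $\O_1,\O_2,L$ in $\bZ$, and put $K:=C_1\cap C_2$. Then $M\cap\bY=L$ and $K\cap\bY=\O_1\cap\O_2$. Lemma~\ref{den} gives
\begin{equation}\label{M}
\pi_\lambda(M)\subset Y\quad\mbox{for all }\lambda\in\Lambda(M).
\end{equation}

{\em Step 1: the closures satisfy \eqref{ab}.} The convex set $B:=(\O_1\cap\B)-(\O_2\cap\B)$ satisfies $\R^+(B)=L$. For every $x\in M$ we therefore have $\Lambda(x-\overline B)=\Lambda(M)$. By \eqref{M} and Lemma~\ref{den}, the set $x-\overline B$ meets $L$. Hence $x\in L+\overline B\subset\R^+(\overline B)$. By Baire's theorem, $\overline B\supset M\cap2\rho\B$ for some $\rho>0$.

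Given $x\in M\cap\rho\B$, choose $b_1\in B$ with $\|2x-b_1\|\le\rho$, and repeat this with $2x-b_1$ in place of $x$. We get $x=\sum_{l\ge1}2^{-l}b_l$ with $b_l\in B$. Thus
\begin{equation}\label{open}
M\cap\rho\B\subset(C_1\cap\B)-(C_2\cap\B).
\end{equation}
So $\R^+(C_1-C_2)=M$, and \eqref{ir} holds for $C_1,C_2$ in the Banach space $\bZ$. Since $\bY^*=\bZ^*$ and $\sigma_{C_i}=\sigma_{\O_i}$, it remains to show that $K\cap\bY$ is dense in $K$.

{\em Step 2: an auxiliary operator.} Fix $\lambda\in\Lambda(K)$. Let $E:=\operatorname{span}\pi_\lambda(K)$, and let $J$ be a continuous projection on $Z$ with kernel $E$. For $x\in M$ write $x=a-b$ with $a\in\R^+(C_1)$ and $b\in\R^+(C_2)$, and put
\[
Tx:=J\pi_\lambda a.
\]
If $-x=a'-b'$ is a decomposition of the same kind, then $a+a'=b+b'$ belongs to $\R^+(C_1)\cap\R^+(C_2)=\R^+(K)$. Hence $J\pi_\lambda a=-J\pi_\lambda a'$. This shows that $T$ is well defined and odd. It is clearly additive and positively homogeneous, and it is bounded by \eqref{open}. Moreover,
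\[
T=J\pi_\lambda\ \mbox{ on }C_1,\qquad T=0\ \mbox{ on }C_2,\qquad T(L)\subset Y+E.
\]
The last inclusion holds because for $x\in L$ we can take $a\in\R^+(\O_1)\subset\bY$.

{\em Step 3: density.} Let $\lambda^1,\dots,\lambda^s$ be a basis of a complement of $\Lambda(M)$, so that the operators $\pi_{\lambda^i}|_M$ are independent. Suppose that they remain independent when $T$ is added to the list. By Lemma~\ref{star} there is then $x\in M$ with $\pi_{\lambda^i}x\in Y$ for all $i$ and $Tx\notin Y+E$. By \eqref{M} we have $x\in L$, which contradicts Step~2.

Consequently $T-\pi_\mu|_M$ has finite rank for some $\mu\in\R^n$. Restricting to $C_2$ and to $C_1$, we obtain $\mu\in\Lambda(C_2)$ and $\lambda-\mu\in\Lambda(C_1)$. The necessity part of Lemma~\ref{den} now gives
\[
\pi_\lambda(K)\subset\pi_{\lambda-\mu}(C_1)+\pi_\mu(C_2)\subset Y.
\]
Since $\lambda\in\Lambda(K)$ was arbitrary, the sufficiency part shows that $K\cap\bY$ is dense in $K$. \h

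The spaces $X\times Y^n$, with $X$ Banach and $n\ge0$, are closed under finite products. In \cite{mnrt}, the proofs of the normal cone rule and of the conjugate rules for sums, compositions and optimal value functions use completeness only through \eqref{ir} in such products. Hence Theorems~3.7(iii), 4.2(ii), 4.3(ii) and 5.1(ii) of that paper hold throughout this class.

\section{Completeness on One Side in Dense Subspaces of $\ell_p$}

Finally, we show that Theorem~\ref{c0} fails with $\ell_p$ in place of $c_0$. We let each term of a series record the preceding terms through the asymptotic set near which it lies. This coding idea is borrowed from Gowers and Maurey \cite[Section~1]{gm}; see L\'opez-Abad \cite{la} for related coding in descriptive set theory.

\begin{Theorem}{\bf(hereditarily barrelled $F_\sigma$ subspaces).}\label{lp}
Let $1\le p<\infty$, and let $R$ be a $\sigma$-compact linear subspace of $\ell_p$. There is a proper dense $F_\sigma$ linear subspace $Y\supset R$ of $\ell_p$ that meets every infinite-dimensional closed affine subspace. This space has all the properties in Proposition~{\rm\ref{hb}}.
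\end{Theorem}
\pf The Mazur map $u\mapsto(\operatorname{sign}u_n\,|u_n|^{2/p})_n$ is a uniform homeomorphism between the unit spheres of $\ell_2$ and $\ell_p$, and it matches the spheres of their block subspaces. So Theorem~\ref{dis} gives, for every $\ve>0$, infinitely many asymptotic sets in $\ell_p$ such that $\||u|\wedge|v|\|\le\ve$ for $u$ and $v$ from different sets. Here $\wedge$ is the coordinatewise minimum.

{\em Step 1: construction.} Let $Q_N$ be the projection that annihilates the first $N$ coordinates. Put $\ve_k:=4^{-k}$, $a_1:=1$ and $a_{k+1}:=\ve_ka_k$. Fix $z\notin R$, and write $R+\R z$ as an increasing union of compact sets $K_k$.

A {\em node} is a nonempty finite sequence of positive integers. Assign to the nodes $s$ of length $k$ different asymptotic sets $C_s$ from a family as above with $\ve=\ve_k$. Assign to the nodes of length one finitely supported vectors $u_s$ that form a dense subset of $\ell_p$.

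Enumerate all nodes so that each comes after its proper initial segments, and process them in this order. At a node $s$ of length $k$, choose an integer $N(s)$ larger than all those chosen earlier, such that
\begin{equation}\label{Ns}
Q_{N(s)}u_s=0,\qquad\|Q_{N(s)}x\|\le\ve_ka_{k+1}\ \mbox{ for all }x\in K_k.
\end{equation}
Then assign to the immediate successors $t$ of $s$ finitely supported vectors $u_t$ that form a dense subset of the nonempty open set
\[
U_s:=\big\{u\;\big|\;\dist(u,C_s)<\ve_k,\ \ \|u-Q_{N(s)}u\|<\ve_k\big\}.
\]
For $b\in\N^{\N}$, let $b|k$ denote its initial segment of length $k$, and put $x_b:=\sum_ka_ku_{b|k}$. The map $b\mapsto x_b$ is continuous. Define $Y_0:=\operatorname{span}\{x_b\,|\,b\in\N^\N\}$ and $Y:=Y_0+R$.

{\em Step 2: $Y$ is a proper $F_\sigma$ subspace.} Let $G_m$ consist of the vectors $y=\sum_{i=1}^rc_ix_{b_i}$ with $1\le r\le m$, with $1/m\le|c_i|\le m$, and with distinct nodes $b_i|m$. Then $Y_0=\{0\}\cup\bigcup_mG_m$.

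Take such a vector $y$ and $k\ge m$. Put $N:=\max_iN(b_i|k)$, and suppose that the maximum is attained at $i=1$. Then $Q_N$ annihilates $u_{b_i|l}$ for all $i$ and all $l\le k$. The vectors $v_i:=u_{b_i|k+1}$ satisfy $\|Q_Nv_1\|\ge1-2\ve_k$ and $\||v_1|\wedge|v_i|\|\le3\ve_k$ for $i\ne1$. The later terms of each $x_{b_i}$ have total norm at most $4a_{k+2}=\ve_ka_{k+1}$. Coordinatewise we have
\[
|c_1v_1|\le\Big|\sum_ic_iv_i\Big|+m\sum_{i\ne1}|v_1|\wedge|v_i|.
\]
It follows that
\begin{equation}\label{low}
\|Q_Ny\|\ge a_{k+1}\Big(\frac{1-2\ve_k}m-4m^2\ve_k\Big)\ge\frac{a_{k+1}}{2m}
\end{equation}
for all $k$ beyond a bound that depends only on $m$. Comparison with \eqref{Ns} shows that $Y_0\cap(R+\R z)=\{0\}$. Hence $z\notin Y$.

Now consider a convergent sequence in $G_m$. Its tails $Q_Ny$ tend to zero uniformly as $N\to\infty$. By \eqref{low} and the injectivity of $N(\cdot)$, its representations involve only finitely many nodes of each length. Along a subsequence, $r$ is constant and all the $b_i$ and $c_i$ converge. The limit therefore lies in $G_m$. Thus $G_m$ is closed, and $Y=Y_0+R$ is $F_\sigma$.

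{\em Step 3: $Y$ meets $w+M$ for every $w\in\ell_p$ and every infinite-dimensional closed subspace $M$.} We choose $b$ inductively so that the partial sums $s_k:=\sum_{l\le k}a_lu_{b|l}$ satisfy
\[
\dist(s_k,w+M)<a_{k+1}\ve_k/2.
\]
For $k=1$ this is possible by density. Given $b|k$, find $e$ with $\|e\|<\ve_k/2$ and $s_k+a_{k+1}e\in w+M$. Since $C_{b|k}$ is asymptotic, there is $v\in M$ with $Q_{N(b|k)}v=v$ and $\dist(v,C_{b|k})<\ve_k/2$. Then $e+v\in U_{b|k}$, and it suffices to take $u_{b|k+1}$ close enough to $e+v$. In the limit, $x_b\in w+M$. In particular, $Y$ meets every closed affine hyperplane, so it is dense.

{\em Step 4: $Y$ is hereditarily barrelled.} Suppose that a closed subspace $L$ of $Y$ is not barrelled, and let $M$ be its closure in $\ell_p$. Take $f_n\in M^*$ pointwise bounded on $L$ with $\|f_n\|\to\infty$. Then $g_n:=f_n/\|f_n\|$ tends to zero pointwise on $M$.

Given $w_1,\dots,w_{j-1}\in M$, choose $n_j$ such that $\|f_{n_j}\|\ge2^j$ and the restriction of $g_{n_j}$ to the span of these vectors has norm at most $2^{-j}$. The Hahn--Banach theorem gives $h_j\in M^*$ that vanishes on this span and satisfies $\|h_j-g_{n_j}\|\le2^{-j}$. Then pick $w_j\in\bigcap_{i\le j}\ker h_i$ outside the span.

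The closed subspace $M_0:=\bigcap_j\ker h_j$ contains every $w_j$, so it is infinite-dimensional. The functionals $2^jh_j$ are pointwise bounded on $L$, but their norms are unbounded. By the uniform boundedness principle they are unbounded at some $w\in M$, and hence at every point of $w+M_0$. So $w+M_0$ misses $L=Y\cap M$, which contradicts Step~3. \h

This proves (C). Since $R$ is arbitrary, $Y$ can be made to contain any prescribed compact convex set, or the range of any prescribed compact operator.

Two points are not settled here. We do not know whether there is an incomplete AB space of class $\Fsd$; by (A), its completion could not contain $c_0$ and its square would not be an AB space. We have also not decided whether Corollary~\ref{char} extends to the class $G_{\delta\sigma\delta}$.

\end{document}
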